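# Quasimins and the Weierstrass problem for Lipschitz extremals

Claude

*Autonomous unpublished manuscript*

For a multiple integral with vector-valued unknown, strengthened Jacobi and quasiconvexity conditions make a $C^1$ extremal a strong local minimum. They are known to be insufficient for a Lipschitz extremal. The missing condition is identified here, for Dirichlet problems with a $C^2$ integrand of polynomial growth, and for minima that are nondegenerate, in the sense that the increase in cost controls the gradient of the variation. A Lipschitz map is such a minimum exactly when its second variation is uniformly positive and it is a *strict quasimin*, a first order condition in the $L^1$-norm of the gradient. Equivalently, it is an extremal in $W^{2,2}_{\rm loc}$, with uniformly positive second variation, which satisfies a strict needle condition with moving centres. No convexity is assumed, and the gradient may be discontinuous. An example with one singular point shows that quasiconvexity cannot replace the needle condition. For strongly quasiconvex integrands depending only on the gradient, every Lipschitz quasimin is partially regular.

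## 1. Introduction

Craven [5] calls a point $a$ a *quasimin* of $f$ if $f(x)-f(a)\ge o(\|x-a\|)$ on the feasible set. He shows that, for an integral functional with pointwise constraints, a quasimin in the $L^1$-norm is a minimum, and he points to control problems with partial differential equations as a further application. His proof replaces one control by another on a small set. This operation is lost when the control has to be a gradient, as in the problem

$$\text{minimize}\quad f(v)=\int_\Omega h(x,v,\nabla v)\,dx,\qquad v:\Omega\subset\mathbb R^n\to\mathbb R^d,\quad v \text{ given on }\partial\Omega .$$

For this problem, Ball [2] asked for an analogue of the sufficiency theorem of Weierstrass. Grabovsky and Mengesha [10] proved one for $C^1$ extremals, allowing also free portions of the boundary. Campos Cordero and Koumatos [4] treated certain nonsmooth domains, and Campos Cordero [3] gave a sufficiency theorem for Lipschitz extremals whose gradient has vanishing mean oscillation. Some such restriction is needed: Kristensen and Taheri [13], building on [17], found Lipschitz extremals of a strongly quasiconvex integral which have uniformly positive second variation but are not strong local minima. However, the restrictions used so far exclude even some minima of uniformly convex integrals [19].

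Conditions that are both necessary and sufficient for a nondegenerate strong minimum are now obtained, for every Lipschitz map (Theorem 2). What must be added to the Jacobi condition is a strict form of Craven's quasimin. Such quasimins are described by needle variations (Theorem 1). The regularity that belongs to the problem turns out to be $W^{2,2}_{\rm loc}$: it is necessary, and it suffices together with the Euler, Jacobi and needle conditions. Theorem 3 extends partial regularity from minima [6] and local minima [13] to Lipschitz quasimins. The main step is a decomposition of an arbitrary variation into a part with controlled gradient and a family of needles, on which the cost is almost additive (Lemmas 2 and 3).

A simple example shows why second derivatives appear. The map $u(x)=|x|$ minimizes $\int_{-1}^1(v'^2-1)^2dx$, and its second variation is uniformly positive. Moving the corner to $(t,0)$ costs $O(t^2)$, whereas $\int|v'-u'|^2dx$ is about $4|t|$. So this minimum is degenerate. Degenerate minima, including those with such phase boundaries, are outside the scope of Theorem 2, as are free boundary conditions.

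## 2. Preliminary results

The following hypotheses apply throughout. The set $\Omega\subset\mathbb R^n$ is bounded and open, and for some $\kappa>0$,
$$|B(a,r)\setminus\Omega|\ge\kappa r^n\qquad(a\in\partial\Omega,\ r>0).$$
Every bounded Lipschitz domain qualifies. The integrand $h(x,v,\xi)$ is $C^2$ on $\mathbb R^n\times\mathbb R^d\times\mathbb R^{d\times n}$. For some $p\ge2$, and for $(x,v)$ in bounded sets,

$$|h_\xi|\le C(1+|\xi|^{p-1}),\qquad |h_x|+|h_v|\le C(1+|\xi|^p).\tag{1}$$

Fix $u\in W^{1,\infty}(\Omega,\mathbb R^d)$, and write $z(x)=(x,u(x),\nabla u(x))$. Let $V$ be the space of Lipschitz maps $\mathbb R^n\to\mathbb R^d$ that vanish outside $\Omega$. For $\varphi\in V$ put
$$\Delta(\varphi)=f(u+\varphi)-f(u),\qquad \gamma(\varphi)=\int G(|\nabla\varphi|)\,dx,\qquad\text{where } G(s)=s^2+s^p .$$
Note that $G(s)/s$ increases, that $sG'(s)\le pG(s)$, and that $G(ts)\le t^pG(s)$ for $t\ge1$. The letter $C$ denotes constants depending only on the fixed data.

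The map $u$ is a *strong minimum* if $\Delta(\varphi)\ge0$ for all $\varphi\in V$ with $\|\varphi\|_\infty$ sufficiently small. It is *nondegenerate* if, for some $c>0$, these $\varphi$ satisfy $\Delta(\varphi)\ge c\gamma(\varphi)$.

For $c\ge0$, call $u$ a *$c$-quasimin* if, for every $L$,
$$\liminf\ \frac{\Delta(\varphi)-c\gamma(\varphi)}{\|\nabla\varphi\|_1}\ge0\quad\text{as }\|\nabla\varphi\|_1\to0,\quad 0\ne\varphi\in V,\quad|\nabla\varphi|\le L .$$
A *quasimin* is a $0$-quasimin, and a *strict quasimin* is a $c$-quasimin for some $c>0$. This is Craven's definition, applied on bounded sets of controls; the mode of convergence is that used for Pontryagin minima in [15]. It forces $\|\varphi\|_\infty\to0$. Hence a strong minimum is a quasimin, and a nondegenerate one is a strict quasimin.

For $z=(x,v,A)$, the excess function is
$$E(z,\xi)=h(x,v,A+\xi)-h(z)-h_\xi(z)\xi .$$
For $z,z'$ in a fixed compact convex set,

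$$|E(z,\xi)|\le CG(|\xi|),\qquad |E(z,\xi)-E(z,\xi')|\le CG'(|\xi|+|\xi'|)\,|\xi-\xi'|,\tag{2}$$

$$|E(z,\xi)-E(z',\xi)|\le\omega(|z-z'|)\,G(|\xi|),\tag{3}$$

where $\omega$ is bounded and $\omega(0+)=0$. These follow from Taylor's formula for arguments of norm at most $1$, and from (1) for larger ones.

A *blow-up* consists of a bounded open set $D$, points $a_j$, and radii $r_j\downarrow0$, such that $a_j+r_jD\subset\Omega$. Write $z_j(y)=z(a_j+r_jy)$ for $y\in D$. Consider the following conditions.

**(EL)** $\int\big(h_v(z)\varphi+h_\xi(z)\nabla\varphi\big)dx=0$ for all $\varphi\in V$.

**(J)** For some $\beta>0$ and all $\varphi\in V$,
$$q(\varphi):=\frac{d^2}{dt^2}f(u+t\varphi)\Big|_{t=0}\ge\beta\int|\nabla\varphi|^2dx .$$

**(W$_c$)** For every blow-up and every $\varphi\in C_c^\infty(D,\mathbb R^d)$,
$$\liminf_j\int_DE(z_j,\nabla\varphi)\,dy\ge c\int_DG(|\nabla\varphi|)\,dy .$$

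**(N)** For every blow-up, some subsequence of $\{z_j\}$ converges in measure on $D$.

Condition (W$_c$) tests $u$ with a needle of fixed shape, whose centre may move as it shrinks. With a fixed centre at a point of continuity of $\nabla u$, (W$_0$) is the classical quasiconvexity condition [14]. Necessary conditions of this type at singular points occur in [11].

Condition (N) says that $\nabla u$ has no microstructure. To verify it, it suffices to show that $\nabla u(a_j+r_j\,\cdot)$ has a subsequence converging in measure on $B(0,1)$ whenever $B(a_j,2r_j)\subset\Omega$ and $r_j\to0$. Indeed, $D$ is covered by countably many balls whose doubles lie in $D$. On each of them the first two components of $z_j$ oscillate by $O(r_j)$, so a diagonal argument applies.

For a given $c\ge0$, put
$$\Phi(x,\xi)=E(z(x),\xi)-cG(|\xi|),\qquad\mathcal E(\varphi)=\int_\Omega\Phi(x,\nabla\varphi)\,dx .$$
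Then $\Phi$ also satisfies (2). If (EL) holds, then

$$\Delta(\varphi)-c\gamma(\varphi)=\mathcal E(\varphi)+\int R[\varphi]\,dx,\tag{4}$$

where $R[\varphi]=h(x,u+\varphi,\nabla u+\nabla\varphi)-h(x,u,\nabla u+\nabla\varphi)-h_v(z)\varphi$. By (1) and the mean value theorem,

$$|R[\varphi]|\le C|\varphi|\,\big(|\varphi|+|\nabla\varphi|+|\nabla\varphi|^p\big)\qquad\text{if }\|\varphi\|_\infty\le1.\tag{5}$$

It will often be used that two Lipschitz maps have the same gradient almost everywhere on the set where they agree.

LEMMA 1. *Assume* (N) *and* (W$_c$). *Given $K\ge1$ and $\varepsilon>0$, there is $r_0>0$ such that*
$$\mathcal E(\psi)\ge-\varepsilon G(\lambda)r^n$$
*whenever $0<r\le r_0$, $\lambda>0$, $\psi\in V$, $|\nabla\psi|\le\lambda$, and $\operatorname{supp}\psi$ has diameter at most $Kr$ and distance at least $r$ from $\mathbb R^n\setminus\Omega$.*

Proof. Suppose that the inequality fails for $\psi_j,\lambda_j,r_j$, where $r_j\downarrow0$. Choose $a_j\in\operatorname{supp}\psi_j$, and set $w_j(y)=\psi_j(a_j+r_jy)/r_j$. Cover $\overline B(0,K)$ by finitely many open balls of radius $\frac12$. Along a subsequence, the same balls meet $\operatorname{supp}w_j$ for every $j$. Their union $D$ contains each $\operatorname{supp}w_j$, and $a_j+r_jD\subset\Omega$.

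By (N), it may be assumed that $z_j\to\zeta$ in measure on $D$. By (3) and (W$_c$),
$$\int_D\big(E(\zeta,\nabla w)-cG(|\nabla w|)\big)dy\ge0$$
for all $w\in C_c^\infty(D,\mathbb R^d)$. Mollification extends this to each $w_j$. Using (3) again,
$$r_j^{-n}\mathcal E(\psi_j)\ge-G(\lambda_j)\int_D\omega(|z_j-\zeta|)\,dy .$$
The last integral tends to zero, which is a contradiction. ∎

LEMMA 2. *Assume* (N) *and* (W$_c$). *Given $\varepsilon>0$, there is $\delta>0$ such that*
$$\mathcal E(\psi)\ge-\varepsilon\,G(\lambda)\,|\{\psi\ne0\}|$$
*whenever $\lambda>0$, $\psi\in V$, $|\nabla\psi|\le\lambda$ and $\|\psi\|_\infty\le\delta\lambda$.*

Proof. The function $\rho=|\psi|/\lambda$ is $1$-Lipschitz, and is bounded both by $\delta$ and by the distance to $\mathbb R^n\setminus\Omega$. It will serve as a local length scale. Let $O=\{\rho>0\}$, and fix an integer $m\ge3$.

First cut along level sets of $\rho$. For some $i\in\{0,\dots,m-1\}$, the set
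$$Z_1=\bigcup_{k\in\mathbb Z}\{2^{i+mk}\le\rho<2^{i+mk+1}\}$$
has measure at most $|O|/m$. Put $r_k=2^{i+mk+1/2}$ and $U_k=\{r_k<\rho<r_{k+1}\}$. The sets $U_k$ are disjoint and cover $O\setminus Z_1$. Define
$$\chi_k=\min\{1,\ 2\log_2(\rho/r_k),\ 2\log_2(r_{k+1}/\rho)\}\quad\text{on }U_k,$$
and $\chi_k=0$ elsewhere. Then $\chi_k$ is Lipschitz, $\chi_k=1$ on $U_k\setminus Z_1$, and $|\psi||\nabla\chi_k|\le3\lambda$.

Next cut $U_k$ by a grid of cubes of side $mr_{k+1}$. Let $F_k$ be the union of their faces, and put $\chi_k'=\min\{1,\operatorname{dist}(\cdot,F_k)/r_{k+1}\}$. Averaging over translations shows that the grid can be placed so that
$$|U_k\cap\{\chi'_k<1\}|\le2n|U_k|/m .$$
Let $Z_2$ be the union over $k$ of these exceptional sets. On $U_k$, $|\psi||\nabla\chi_k'|\le\lambda$.

For each cube $P$ of the $k$th grid, let $\psi_{k,P}=\chi_k\chi_k'\psi\,1_P$. This map lies in $V$, and $|\nabla\psi_{k,P}|\le5\lambda$. It vanishes outside $U_k\cap P$, and agrees with $\psi$ on $(U_k\cap P)\setminus(Z_1\cup Z_2)$. So (2) gives

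$$\Big|\mathcal E(\psi)-\sum_{k,P}\mathcal E(\psi_{k,P})\Big|\le CG(\lambda)\,|Z_1\cup Z_2|\le CG(\lambda)|O|/m.\tag{6}$$

If $\psi_{k,P}\ne0$, then $r_k\le\delta$. Its support has diameter at most $Kr_k$, where $K=\sqrt n\,m2^m$, and lies at distance at least $r_k$ from $\mathbb R^n\setminus\Omega$. For each such piece, take a ball of radius $r_k/2$ centred in $U_k\cap P$. This ball lies in $\{r_k/2<\rho<2r_{k+1}\}\subset O$. A point therefore belongs to these balls for at most two values of $k$, and for at most $2^n$ cubes for each $k$. Hence the sum of $r_k^n$ over the nonzero pieces is at most $C|O|$.

For any $\varepsilon'>0$, Lemma 1 and (6) now give $\mathcal E(\psi)\ge-C(m^{-1}+\varepsilon')G(\lambda)|O|$, provided that $\delta$ is small enough in terms of $m$ and $\varepsilon'$. Since $C$ depends on neither, the lemma follows. ∎

The next lemma uses Lipschitz truncation [1]. One truncation separates a variation into a regular and a concentrated part, as in [8] and [10]. Here a whole sequence of levels is used, so that Lemma 2 applies to each layer of the concentrated part.

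LEMMA 3. *Assume* (N) *and* (W$_c$). *Given $\varepsilon\in(0,1)$, there is $S>0$ with the following property. Let $0\ne\varphi\in V$, let $\gamma=\gamma(\varphi)$, and define $\lambda$ by $G(\lambda)=S\gamma$. Then there is $\varphi_0\in V$ such that*

(i) $|\nabla\varphi_0|\le\lambda$ *and* $\|\varphi_0\|_\infty\le\|\varphi\|_\infty$;

(ii) *the set $Z=\{\varphi_0\ne\varphi\}$ satisfies $|Z|\le\varepsilon$ and $\int_ZG(|\nabla\varphi_0|)\,dx\le\varepsilon\gamma$;*

(iii) $\mathcal E(\varphi)\ge\mathcal E(\varphi_0)-\varepsilon\gamma$.

Proof. Let $M$ be the Hardy–Littlewood maximal function of $|\nabla\varphi|$. It is bounded, $|\nabla\varphi|\le M$ almost everywhere, and $\int G(M)\le C\gamma$ by the maximal theorem in $L^2$ and $L^p$.

The mean of $|\varphi-\varphi(x)|$ over $B(x,r)$ is at most $CrM(x)$. Together with the hypothesis on $\Omega$, this gives
$$|\varphi(x)-\varphi(x')|\le C|x-x'|\big(M(x)+M(x')\big),\qquad|\varphi(x)|\le CM(x)\operatorname{dist}(x,\mathbb R^n\setminus\Omega).$$
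So, for $t>0$, $\varphi$ is $Ct$-Lipschitz on $\{M\le t\}\cup(\mathbb R^n\setminus\Omega)$. Extend it from that set, and project onto the ball of radius $\|\varphi\|_\infty$. This yields $\varphi^t\in V$ with
$$|\nabla\varphi^t|\le C_1t,\qquad\|\varphi^t\|_\infty\le\|\varphi\|_\infty,\qquad\varphi^t=\varphi\ \text{ on }\{M\le t\},$$
where $C_1\ge1$ is a fixed constant.

Let the integer $m$ and the number $S_0$ be large, and define $\mu$ by $G(\mu)=S_0\gamma$. Then $|\{M>\mu\}|\le C/S_0$. For $i\in\{0,\dots,m-1\}$, consider the levels $t_j=2^{i+mj}\mu$ $(j\ge0)$, and put
$$\sigma_i(x)=\sum_{j:\ t_j<M(x)}\frac{t_j}{M(x)} .$$
Summing a geometric series gives $\sum_i\sigma_i\le2$. So $i$ can be fixed so that

$$\int\sigma_iG(M)\,dx\le C\gamma/m.\tag{7}$$

Set $\varphi_0=\varphi^{t_0}$ and $\psi_j=\varphi^{t_{j+1}}-\varphi^{t_j}$. Only finitely many $\psi_j$ are nonzero. Almost everywhere in $\Omega$,

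$$\Big|\Phi(x,\nabla\varphi)-\Phi(x,\nabla\varphi_0)-\sum_j\Phi(x,\nabla\psi_j)\Big|\le C\sigma_iG(M).\tag{8}$$

Indeed, the left side vanishes where $M\le t_0$. Where $t_k<M\le t_{k+1}$, one has $\nabla\psi_j=0$ for $j>k$, and $\nabla\psi_k=\nabla\varphi-\nabla\varphi^{t_k}$. By (2),
$$|\Phi(x,\nabla\varphi)-\Phi(x,\nabla\psi_k)|\le CG(M)\,t_k/M .$$
The remaining terms total at most $C\sum_{j\le k}G(t_j)\le C\sigma_iG(M)$. This proves (8). Likewise $G(|\nabla\varphi_0|)\le C\sigma_iG(M)$ on $\{M>t_0\}$, which contains $Z$.

The map $\psi_j$ satisfies $|\nabla\psi_j|\le\lambda_j:=2C_1t_{j+1}$. It vanishes outside $\{M>t_j\}$, a set of measure at most $C/S_0$. Every point is thus within $CS_0^{-1/n}$ of a zero of $\psi_j$, so that $\|\psi_j\|_\infty\le CS_0^{-1/n}\lambda_j$. Given $\varepsilon'>0$, Lemma 2 therefore shows, for $S_0$ large enough, that

$$\sum_j\mathcal E(\psi_j)\ge-\varepsilon'\sum_jG(\lambda_j)\,|\{M>t_j\}|\ge-C2^{mp}\varepsilon'\int G(M)\,dx\ge-C2^{mp}\varepsilon'\gamma.\tag{9}$$

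Choose first $m$, then $\varepsilon'$, and then $S_0$, all independently of $\varphi$. Then (7)–(9) give (ii) and (iii), and (i) holds with $S=(2^mC_1)^pS_0$. ∎

## 3. Needle conditions for a quasimin

A continuous function $g(\xi)$ is *quasiconvex* if $\int\big(g(A+\nabla\varphi)-g(A)\big)dy\ge0$ for all $A$ and all Lipschitz $\varphi$ of compact support. Morrey's theorem [16] states that $\int g(\nabla v)$ is then sequentially weak\* lower semicontinuous on $W^{1,\infty}$ of a ball. Call $h$ *strongly quasiconvex* if, for some $c_0>0$, every function $h(x,v,\cdot)-c_0|\cdot|^2$ is quasiconvex.

THEOREM 1. *Let $c\ge0$. If* (EL), (W$_c$) *and* (N) *hold, then $u$ is a $c$-quasimin. Conversely, a $c$-quasimin satisfies* (EL) *and* (W$_c$). *It also satisfies* (N) *if $c>0$, or if $h$ is strongly quasiconvex.*

Proof. Assume the three conditions. Let $|\nabla\varphi|\le L$ and $\|\nabla\varphi\|_1\to0$. Then $\gamma(\varphi)\le C_L\|\nabla\varphi\|_1$. By (5) and Poincaré's inequality, $\int|R[\varphi]|=o(\|\nabla\varphi\|_1)$.

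Fix $\varepsilon$ and apply Lemma 3; the corresponding $\lambda$ tends to zero. Outside $Z$, $G(|\nabla\varphi_0|)\le\lambda^{-1}G(\lambda)|\nabla\varphi|$. Hence (2), (ii) and (iii) give
$$\mathcal E(\varphi)\ge-C\big(\lambda^{-1}G(\lambda)+C_L\varepsilon\big)\|\nabla\varphi\|_1 .$$
Since $\varepsilon$ is arbitrary, (4) shows that $u$ is a $c$-quasimin.

Conversely, let $u$ be a $c$-quasimin. The variations $t\varphi$, with $t\to0$ of either sign, give (EL). For a blow-up and $\varphi\in C_c^\infty(D,\mathbb R^d)$, put $\varphi_j(x)=r_j\varphi((x-a_j)/r_j)$. These variations have bounded gradients, with $\|\nabla\varphi_j\|_1=O(r_j^n)$ and $\int|R[\varphi_j]|=O(r_j^{n+1})$. Dividing (4) by $r_j^n$ gives (W$_c$).

To prove (N), let $B(a_j,2r_j)\subset\Omega$ and $r_j\to0$. Write $B_s=B(0,s)$, and put
$$v_j(y)=\big(u(a_j+r_jy)-u(a_j)\big)/r_j\qquad(y\in B_2).$$

Suppose first that $c>0$. Take $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$. For small $k\in\mathbb R^n$, the map $T(x)=x+r_j\chi((x-a_j)/r_j)k$ is a diffeomorphism of $\Omega$. A change of variables gives

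$$f(u\circ T)=\int_\Omega h\big(T^{-1}x,\ u(x),\ \nabla u(x)\,\nabla T(T^{-1}x)\big)\det\nabla(T^{-1})(x)\,dx.\tag{10}$$

Thus $\varphi=u\circ T-u$ satisfies $\Delta(\varphi)\le C|k|r_j^n$. Also $|\nabla\varphi|\le C$ and $\|\nabla\varphi\|_1\le Cr_j^n$. The $c$-quasimin therefore yields
$$c\int_{B_1}|\nabla v_j(y+k)-\nabla v_j(y)|^2dy\le C|k|+o(1)\qquad(j\to\infty),$$
uniformly in small $k$. By the Kolmogorov–Riesz criterion, the uniformly bounded sequence $\{\nabla v_j\}$ is precompact in $L^2(B_1)$.

Suppose instead that $h$ is strongly quasiconvex. Along a subsequence, $v_j\to v$ uniformly and weak\* in $W^{1,\infty}(B_2)$, and $(a_j,u(a_j))\to(a,b)$. Let $g=h(a,b,\cdot)$. For $1<s<2$, take $\chi\in C_c^\infty(B_s)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Test the quasimin with $r_j[\chi(v-v_j)]((x-a_j)/r_j)$, whose gradient is at most $2\|\nabla u\|_\infty+1$ for large $j$. This gives
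$$\limsup_j\int_{B_1}g(\nabla v_j)\le\int_{B_1}g(\nabla v)+C|B_s\setminus B_1| .$$
Let $s\downarrow1$, and apply Morrey's theorem to $g-c_0|\cdot|^2$. Then $\limsup\int_{B_1}|\nabla v_j|^2\le\int_{B_1}|\nabla v|^2$, so $\nabla v_j\to\nabla v$ in $L^2(B_1)$. ∎

## 4. When is a quasimin a strong minimum?

THEOREM 2. *Let $\Omega$, $h$ and $u\in W^{1,\infty}(\Omega,\mathbb R^d)$ be as in Section 2. Then the following are equivalent:*

(a) *$u$ is a nondegenerate strong minimum;*

(b) *$u$ is a strict quasimin, and* (J) *holds;*

(c) *$u\in W^{2,2}_{\rm loc}(\Omega,\mathbb R^d)$,* (EL) *and* (J) *hold, and* (W$_c$) *holds for some $c>0$;*

(d) (N), (EL) *and* (J) *hold, and* (W$_c$) *holds for some $c>0$.*

Proof. Theorem 1 shows that (b) and (d) are equivalent. If (a) holds, then $u$ is a strict quasimin, and the variations $t\varphi$ give (J). So (a) implies (b).

*(a) implies (c).* Only the regularity remains to be proved. Let $\Omega'$ be open with compact closure in $\Omega$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $\Omega'$. For a coordinate vector $e_k$, put $T_t(x)=x+t\chi(x)e_k$. Then $u\circ T_t-u$ lies in $V$ and has supremum norm $O(|t|)$.

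By (10), the function $t\mapsto f(u\circ T_t)$ is $C^2$ near $0$. It has a local minimum at $0$, so its derivative vanishes there. Hence
$$c\int_{\Omega'}|\nabla u(x+te_k)-\nabla u(x)|^2dx\le f(u\circ T_t)-f(u)=O(t^2).$$
The difference quotients of $\nabla u$ are thus bounded in $L^2(\Omega')$, and $u\in W^{2,2}(\Omega')$. (Compare the use of localized translations in [18].)

*(c) implies (d).* Let $w=\partial_ku$ and $H=h_{\xi\xi}(z)$. Test (EL) with $\partial_k\varphi$, where $\varphi\in C_c^\infty(\Omega,\mathbb R^d)$, and integrate by parts in the term containing $h_\xi$. The chain rule gives
$$\int H[\nabla w,\nabla\varphi]\,dx=\int b\cdot\nabla\varphi\,dx,$$
for some $b\in L^\infty(\Omega)$. This identity and (J) extend to all $\varphi\in W^{1,2}$ with compact support in $\Omega$.

Let $B(a,2r)\subset\Omega$. Take $\chi\in C_c^\infty(B(a,2r))$ with $0\le\chi\le1$, $\chi=1$ on $B(a,r)$, and $|\nabla\chi|\le2/r$. Since $H$ is symmetric,
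$$H[\nabla(\chi w),\nabla(\chi w)]=H[\nabla w,\nabla(\chi^2w)]+H[w\otimes\nabla\chi,\,w\otimes\nabla\chi].$$
Put $Y=\|\nabla(\chi w)\|_2$. Since $w$, $b$, $H$ and $r$ are bounded, (J) gives
$$\beta Y^2\le q(\chi w)\le C\big(r^{n/2}Y+r^{n-2}\big).$$
Hence $\int_{B(a,r)}|\nabla^2u|^2\le Cr^{n-2}$, with $C$ independent of the ball. The maps $\nabla u(a+r\,\cdot)$ are therefore bounded in $W^{1,2}(B(0,1))$, and Rellich's theorem gives (N).

*(d) implies (a).* Decrease $c$ so that $6c\le\beta$. By (EL), (J), Taylor's formula and Poincaré's inequality, there is $\lambda_*\in(0,1]$ such that

$$\Delta(\psi)\ge2c\int|\nabla\psi|^2dx\ge c\gamma(\psi)\qquad(\psi\in V,\ |\nabla\psi|\le\lambda_*).\tag{11}$$

Fix a small $\varepsilon>0$, and let $S$ be given by Lemma 3. Let $0\ne\varphi\in V$ with $\|\varphi\|_\infty\le\delta\le1$, and take $\gamma,\lambda,\varphi_0,Z$ as in that lemma. By (ii), $\gamma(\varphi_0)\le2\gamma$.

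Suppose that $\lambda\le\lambda_*$. By (4) and (11), $\mathcal E(\varphi_0)+\int R[\varphi_0]\ge0$. The inequalities of Hölder and Sobolev give
$$\int_Z\big(|\varphi|^2+|\varphi_0|^2\big)dx\le C|Z|^{1/n}\gamma\le C\varepsilon^{1/n}\gamma .$$
Since $R[\varphi]=R[\varphi_0]$ almost everywhere outside $Z$, it follows from (4), (iii) and (5) that

$$\Delta(\varphi)-c\gamma\ge-\varepsilon\gamma-\int_Z\big(|R[\varphi]|+|R[\varphi_0]|\big)dx\ge-C\big(\varepsilon^{1/(2n)}+\delta\big)\gamma.\tag{12}$$

Suppose instead that $\lambda>\lambda_*$. Then $\gamma>G(\lambda_*)/S$, and $\|\varphi_0\|_\infty\le(\delta/\lambda_*)\lambda$. If $\delta$ is small enough, Lemma 2, with $\varepsilon/(S|\Omega|)$ in place of $\varepsilon$, gives $\mathcal E(\varphi_0)\ge-\varepsilon\gamma$. So (4), (iii) and (5) give

$$\Delta(\varphi)-c\gamma\ge-2\varepsilon\gamma-C\big(\delta^2+\delta\gamma^{1/2}+\delta\gamma\big).\tag{13}$$

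The constants $C$ in (12) and (13) do not depend on $\varepsilon$ or $\delta$. Choose $\varepsilon$, and then $\delta$, using the lower bound on $\gamma$ in the second case. Both cases then give $\Delta(\varphi)\ge\frac12c\gamma$. ∎

For conical singularities, the moving centres can be eliminated.

COROLLARY. *Let $x_1,\dots,x_k\in\Omega$, and let $\nabla u$ extend continuously to $\overline\Omega\setminus\{x_1,\dots,x_k\}$. Suppose that $\nabla u(x)-A_i(x-x_i)\to0$ as $x\to x_i$, where $A_i$ is continuous on $\mathbb R^n\setminus\{0\}$ and positively homogeneous of degree $0$. Then $u$ is a nondegenerate strong minimum if and only if* (EL) *and* (J) *hold and, for some $c>0$ and all $\varphi\in C_c^\infty(\mathbb R^n,\mathbb R^d)$,*

$$\int E\big(z(x),\nabla\varphi(y)\big)dy\ge c\int G(|\nabla\varphi|)\,dy\qquad(x\in\Omega\setminus\{x_1,\dots,x_k\}),\tag{14}$$

$$\int E\big((x_i,u(x_i),A_i(y)),\nabla\varphi(y)\big)dy\ge c\int G(|\nabla\varphi|)\,dy\qquad(i=1,\dots,k).\tag{15}$$

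Proof. Every blow-up has a subsequence of one of two kinds. In the first, $(a_j-x_i)/r_j$ converges to a point $b$ for some $i$. Then $z_j(y)\to(x_i,u(x_i),A_i(b+y))$ almost everywhere.

In the second, $|a_j-x_i|/r_j\to\infty$ for every $i$. Then the oscillation of $\nabla u(a_j+r_j\,\cdot)$ on $D$ tends to zero. A further subsequence of $z_j$ has a locally constant limit, with values in the closure of $z(\Omega\setminus\{x_1,\dots,x_k\})$.

So (N) holds and, by (3), conditions (14) and (15) imply (W$_c$). Blow-ups with fixed centre give the converse. Now apply Theorem 2. ∎

DISCUSSION. The case $k=0$ is the sufficiency theorem of [10], for Dirichlet conditions and under (1). The following example shows that (15) cannot be omitted, even when $h$ is strongly quasiconvex and $u\in W^{2,2}$ has only one singular point.

Šverák and Yan [19] constructed a smooth uniformly convex function $W$ on $\mathbb R^{5\times3}$, with bounded second derivatives, whose Euler equation has a nonlinear solution $u_1:\mathbb R^3\to\mathbb R^5$ that is positively homogeneous of degree $1$ and smooth away from $0$. Choose a linear form $\ell$ for which $\ell(\nabla u_1)$ is not constant, and which is so small that $W(A)+\ell(A)t+t^2$ is uniformly convex in $(A,t)$. Let $p=6$ and $L>\|\nabla u_1\|_\infty$. For $s>0$, $v=(v_1,v_2)\in\mathbb R^5\times\mathbb R^3$ and $\xi=(A,B)$, define
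$$h^s(v,\xi)=W(A)+(|A|^2-L^2)_+^3+\ell(A)\det B+(\det B)^2+sG(|B|)-|v_2|^8 .$$
This satisfies (1). For small $c_0>0$, $h^s-c_0|\xi|^2$ is a convex function of $(A,B,\det B)$, so $h^s$ is strongly quasiconvex.

On the unit ball, $u=(u_1,0)$ lies in $W^{2,2}$ and satisfies (EL) and (J). Moreover, for some $c_1>0$,
$$E\big(z(x),(A,B)\big)\ge c_1G(|A|)+sG(|B|)+\ell(\nabla u_1(x))\det B .$$
A compactly supported Jacobian has integral zero, so (14) holds for every $s>0$. Since $|\det B|\le G(|B|)$, (15) also holds when $s$ is large.

On the other hand, write $g=\ell(\nabla u_1)$. For $\psi\in C_c^\infty(\mathbb R^3\setminus\{0\},\mathbb R^3)$,
$$\int g\det\nabla\psi=-\int\psi^1\det(\nabla g,\nabla\psi^2,\nabla\psi^3).$$
This is negative for some $\psi$, because $\nabla g\not\equiv0$. After multiplying $\psi$ by a small positive number, $\int\big(g\det\nabla\psi+(\det\nabla\psi)^2\big)<0$. So, for small $s$, the needle $(0,\psi)$ centred at $0$ violates (W$_0$).

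The excess is affine and nondecreasing in $s$. Hence $s_*=\inf\{s:(\mathrm W_0)\text{ holds}\}$ is finite and positive. For $s<s_*$, $u$ is not even a quasimin. For $s>s_*$, interpolation with a large value of $s$ gives (W$_c$) for some $c>0$, so $u$ is a nondegenerate strong minimum. This minimum is only local, since $f$ is unbounded below.

## 5. Regularity of a quasimin

THEOREM 3. *Let $\Omega$, $h$ and $u$ be as in Section 2, with $h=h(\xi)$ strongly quasiconvex, and let $u$ be a quasimin. Then $\nabla u$ is locally Hölder continuous on an open set $\Omega_0\subset\Omega$ of full measure. If $n\ge2$ and $u$ is a nondegenerate strong minimum, then $\Omega\setminus\Omega_0$ has zero $(n-2)$-dimensional Hausdorff measure, and so is empty when $n=2$.*

Proof. By Theorem 1, (EL), (N) and (W$_0$) hold. Lemma 3 and (2) give
$$\int E(\nabla u,\nabla\varphi)\,dx\ge-C\big(\varepsilon+S|\operatorname{supp}\varphi|\big)\gamma(\varphi).$$
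So for each $\varepsilon_0>0$ there is $r_0>0$ such that

$$\int E(\nabla u,\nabla\varphi)\,dx\ge-\varepsilon_0\gamma(\varphi)\tag{16}$$

whenever $\varphi\in V$ vanishes outside a ball of radius $r_0$. This inequality can replace minimality in the argument of Evans [6], as follows.

Let $B_r=B(a,r)\subset\Omega$, with $r\le r_0$. Let $l$ be an affine map whose gradient $A$ satisfies $|A|\le\|\nabla u\|_\infty+1$, and put $w=u-l$. For $r/2\le s<t\le r$, let $\varphi=\chi w$, where $\chi$ is the radial piecewise linear cutoff equal to $1$ on $B_s$ and to $0$ outside $B_t$. The function
$$E(A,\nabla\varphi)+E(\nabla u,-\nabla\varphi)-\big(h'(\nabla u)-h'(A)\big)\nabla\varphi$$
vanishes on $B_s$ and outside $B_t$. On $B_t\setminus B_s$ it is at most $C|\nabla w|^2+CG(|w|/(t-s))$. By strong quasiconvexity, (16) and (EL), its integral is at least $c_0\int|\nabla\varphi|^2-\varepsilon_0\gamma(\varphi)$. Since $\nabla w$ is bounded, a fixed small $\varepsilon_0$ gives
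$$\int_{B_s}|\nabla w|^2\le C\int_{B_t\setminus B_s}|\nabla w|^2+C\int_{B_r}G\Big(\frac{|w|}{t-s}\Big).$$
Add $C\int_{B_s}|\nabla w|^2$ to both sides, and apply the iteration lemma [9, Lemma 6.1]. The result is $\int_{B_{r/2}}|\nabla w|^2\le C\int_{B_r}G(|w|/r)$. Subtracting from $w$ its mean does not increase its $L^2$-norm, and makes $|w|\le Cr$. Hence

$$\int_{B_{r/2}}|\nabla u-A|^2\le Cr^{-2}\int_{B_r}|u-l|^2.\tag{17}$$

Let $X(a,r)$ be the mean square deviation of $\nabla u$ from its average on $B(a,r)$. There are $\tau\in(0,\frac14)$ and $\eta>0$ such that, for the balls above,

$$X(a,r)<\eta\quad\text{implies}\quad X(a,\tau r)\le\tfrac12X(a,r).\tag{18}$$

To see this, fix $\tau$, and suppose that the conclusion fails on balls $B(a_j,r_j)$ with $0<X_j=X(a_j,r_j)\to0$. Let $l_j$ be the affine map having the same mean and mean gradient as $u$ on that ball, and put
$$w_j(y)=\frac{(u-l_j)(a_j+r_jy)}{r_jX_j^{1/2}} .$$
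Along a subsequence, $\nabla l_j\to A$, and $w_j\to w_\infty$ weakly in $W^{1,2}(B(0,1))$ and strongly in $L^2$. By (EL), $\operatorname{div}(h''(A)\nabla w_\infty)=0$.

This constant coefficient system satisfies the Legendre–Hadamard condition with constant $2c_0$. So $|\nabla^2w_\infty|\le C$ on $B(0,\frac12)$. Apply (17) on $B(a_j,2\tau r_j)$, with $l_j$ corrected by the rescaled first order Taylor polynomial of $w_\infty$ at $0$. This gives $\limsup X(a_j,\tau r_j)/X_j\le C\tau^2$, with $C$ independent of $\tau$. For small $\tau$ this is a contradiction, which proves (18).

Let $\Omega_0$ consist of those $a$ for which $X(a,r)<\eta$ for some $r\le r_0$ with $\overline B(a,r)\subset\Omega$. This set is open, and contains every Lebesgue point of $\nabla u$. Iterating (18) gives $X(a,\rho)=O(\rho^{2\alpha})$ for some $\alpha>0$, locally uniformly in $\Omega_0$. By Campanato's criterion (see [9]), $\nabla u$ is locally Hölder continuous there.

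Finally, a nondegenerate strong minimum lies in $W^{2,2}_{\rm loc}$, by Theorem 2. Poincaré's inequality gives $X(a,r)\le Cr^{2-n}\int_{B(a,r)}|\nabla^2u|^2$. Since $|\nabla^2u|^2$ is locally integrable, the right side tends to zero with $r$, except on a set of zero $(n-2)$-dimensional measure [7, Section 2.4.3]. ∎

REMARKS. Theorem 3 shows that the nowhere $C^1$ extremals of [13] and [17] already fail Craven's first order condition. For general Lipschitz minima of strongly quasiconvex integrals, the singular set is known to have dimension less than $n$ [12]. The bound $n-2$ obtained here requires nondegeneracy.
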